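# Adaptive Path Planning among Convex Obstacles in the Plane: Three Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen's adaptive path planner calls a slow teacher whenever its stored markers cannot reach a goal. Its worst-case analysis needs a finite convex cover of the free space, which a single circular obstacle rules out. We ask how often the teacher is needed when obstacles are curved. We consider a point robot with a straight-line local planner, moving in a convex planar room among disjoint convex obstacles. If goals are drawn independently from a bounded density, then $n$ problems require $O(\log^2 n)$ calls in expectation, for every teacher. For smooth, positively curved obstacles in general position, we determine the worst case over starts, teachers and bounded densities in each environment. It is $\Theta(\log n)$, $\Theta(\log n\log\log n)$ or $\Theta(\log^2 n)$, and the common tangents of the obstacles decide which. The first case is exactly the one that admits a distribution-free guarantee. In dimension three or more, a single ball can force polynomially many calls.

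## 1 Introduction

The algorithm Adapt of Chen [5] maintains a connected network of configurations called markers. A goal that a fast local planner can reach from a marker is solved at once. Any other goal goes to a slow planner, whose solution supplies new markers.

Chen analyzes Adapt in two models. In the first, the free space is covered by $m$ pieces within which the fast planner always succeeds, and the expected number of slow calls is bounded. In the second, the fast planner succeeds at random, and $n$ problems need $O(\log n)$ calls. His experiment with a two-link arm shows logarithmic behavior, but he notes that the second model may have no physical realization.

Neither model describes a point robot beside a disk. No two points of a circle see each other around it, so $m=\infty$. One can ignore goals within $\varepsilon$ of the disk and cover the rest with order $\varepsilon^{-1/2}$ pieces, but this gives only $O(n^{1/3})$ calls. How many are really needed?

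We show that, among disjoint convex obstacles in the plane and with a bounded goal density, $O(\log^2n)$ expected calls suffice. The proof uses a property that the covering bound ignores: the markers are connected.

For smooth, positively curved obstacles with no line tangent to three of them, we find the exact worst-case order. It depends on two features. A *pinhole* is a free segment that is tangent to two obstacles on opposite sides and ends on a third. A *ledge* is a free outer bitangent that is not on the boundary of the convex hull of the obstacles.

| Environment | Failure probability | Slow calls | Distribution-free guarantee |
|---|---|---|---|
| no pinhole, no ledge | $1/n$ | $\log n$ | yes |
| a ledge, no pinhole | $(\log\log n)/n$ | $\log n\log\log n$ | no |
| a pinhole | $(\log n)/n$ | $\log^2 n$ | no |

*Table 1: Orders of the expectations after $n$ problems, for the worst start, teacher and bounded density.*

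Each lower bound is attained, for all large $n$, by one fixed teacher and by goals that are uniform on one fixed subset of the free space.

## 2 Related Work

The closest work is Chen's [5]. His failure bound for polygonal environments is linear in the number of corners, so it is lost as the polygons approach curves. Later planners also reuse solutions [4, 6, 11], and visibility roadmaps [13] keep a sample as a guard only if no earlier guard sees it. We know of no sharp learning rate among curved obstacles for any of them. Coverage bounds for probabilistic roadmaps [8] concern planners that keep every sample, whereas Adapt discards every goal it already sees.

Single visibility regions have bounded VC-dimension when the number of holes is bounded [14], and the exact value for simple polygons was recently determined [1]. Here the relevant region is a union of unboundedly many visibility regions, chosen partly by an adversary.

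Several of our tools are borrowed. Lemma 1 is in the spirit of Hanneke's bounds for monotone learning rules [7], and its use of an independence number follows work on feedback graphs [2]. Fans are a rooted relative of asteroidal triples [9]. Describing visibility by tangents and bitangents is standard [12], as is the use of disjoint caps in Section 5.3 [3]. Our contribution is the geometric estimates and the matching constructions.

## 3 Algorithmic Framework

The room is a compact convex set in the plane. Its interior contains a finite, nonempty family of pairwise disjoint *obstacles*, each compact and convex with nonempty interior. The free space $S$ is the room minus the obstacle interiors. An obstacle *hides* $y$ from $x$ if its interior meets the segment $xy$. If none does, $x$ *sees* $y$, and fast$(x,y)$ succeeds. A *chain* is a finite sequence of free points, each seeing the next.

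```
V ← {s}
repeat
    draw a goal w from μ
    if no marker in V sees w then
        call slow
        if it succeeds, add to V a chain from a marker to w
```
*Figure 1: Adapt with start $s$.*

Goals are independent. As in the proof of [5, Theorem 3], the stored chain includes $w$, and each slow call succeeds independently with probability $\sigma>0$. The *teacher* is the rule that selects the stored chain, including any abstraction and pruning. It may be any measurable rule, randomized or dependent on the past.

Let $A_n$ be the $\mu$-measure of the points seen by no marker after $n$ problems, and let $K_n$ be the number of slow calls. Then
$$\mathbf EK_n=\sum_{j<n}\mathbf EA_j. \tag{1}$$

Positive constants $c,C$ may change from line to line. They may depend on the environment, on $\sigma$, and on a bound for the density when one is assumed. Upper bounds are uniform over starts and teachers.

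## 4 Performance Analysis

We replace the covering number by a quantity that accounts for connectivity.

**Definition 1** *A set of free points is a* fan *if each member can be reached from $s$ by a chain none of whose points sees another member. Let $\kappa(\varepsilon)$ be the supremum, over all starts, of the sizes of fans whose members are at distance at least $\varepsilon\ge0$ from every obstacle.*

In particular, no two members of a fan see each other.

**Lemma 1** *If every fan contained in a measurable set $X\subseteq S$ has at most $\kappa$ members, then*
$$\mathbf EA_n\le\mu(S\setminus X)+\frac{2\kappa}{\sigma n}.$$

**Proof** Let $U$ be the unseen part of $X$ after $j$ problems, and let $\bar A_j=\mu(U)$. Fix the past and the teacher's random choices for the next round. For $x\in U$, let $C(x)$ be the set that would be seen after learning $x$. Join $x,y\in U$ if $y\in C(x)$ or $x\in C(y)$. Since the markers are connected to $s$, independent sets of this graph are fans.

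By Turán's theorem (see [10]), a graph with $N$ vertices and independence number at most $\kappa$ has at least $N^2/(2\kappa)-N/2$ edges. Apply this to $N$ samples from $U$, noting that equal samples are joined, and let $N\to\infty$. Two independent samples from $U$ are therefore joined with probability at least $1/\kappa$. By symmetry, $\int_U\mu(C(x)\cap U)\,d\mu(x)\ge\bar A_j^2/(2\kappa)$. Hence
$$\mathbf E\bar A_j-\mathbf E\bar A_{j+1}\ge\frac{\sigma}{2\kappa}\,\mathbf E\bar A_j^2. \tag{2}$$
By Jensen's inequality, $1/\mathbf E\bar A_j$ grows by at least $\sigma/(2\kappa)$ in each step. ∎

### 4.1 Convex Obstacles

Put $e_\theta=(-\sin\theta,\cos\theta)$. For an obstacle $Q$, let $h_Q(\theta)=\max_{q\in Q}\langle q,e_\theta\rangle$. The *arc* of a free point $x$ is
$$I_Q(x)=\{\theta:\langle x,e_\theta\rangle\ge h_Q(\theta)\}.$$
It is a nonempty closed arc shorter than $\pi$. We write $I$ for $I_Q$, and $T(J)$ for the set of free points $x$ with $I(x)\subseteq J$. We use three elementary facts.

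**(F1)** $Q$ hides $y$ from $x$ if and only if $I(x)\cap I(y)=\emptyset$. This is the separation theorem.

**(F2)** Suppose $I(x)$ and $I(y)$ are disjoint, $\theta'\in I(x)$, $\theta''\in I(y)$, and $0<\theta''-\theta'<\pi$. Then $y-x$ is a positive multiple of $e_{\theta+\pi/2}$ for some $\theta\in(\theta',\theta'')$. Indeed, $\langle y-x,e_\theta\rangle$ changes from negative to positive there.

**(F3)** For a closed arc $J$ of length at most $\pi/2$, let $\Gamma$ be the set of boundary points of $Q$ having an outer normal in $J$. Let $\Delta$ be the triangle bounded by the chord of $\Gamma$ and the support lines at the ends of $J$. Then $\Delta$ contains $\Gamma$ and $T(J)$, and the chord is its longest side. An affine function whose gradient is parallel to no $e_\theta$, $\theta\in J$, has the same range on $\Delta$ as on $\Gamma$.

Fix $\delta>0$ so that the obstacles are at least $4\delta$ from each other and from the walls. Two members of a fan within $\delta$ of $Q$ can be hidden from each other only by $Q$. Their arcs are therefore disjoint, and such members are cyclically ordered.

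For three consecutive members $x^-,x,x^+$, let $J$ run from the beginning of $I(x^-)$ to the end of $I(x^+)$. Let $J^\circ\subset J$ be the open arc between $I(x^-)$ and $I(x^+)$. Each direction lies in at most three of the arcs $J$.

**Definition 2** *For small $\eta>0$, such a triple is an* $\eta$-triple *if $|J|\le\eta$, $\operatorname{diam}\Delta\le\eta$, and $J$ contains no endpoint of $I(s)$. An* entry point *of the triple is a free point $z\notin T(J^\circ)$ that sees some $u\in T(J^\circ)$ but sees neither $x^-$ nor $x^+$.*

**Lemma 2** *For fixed $\eta$, all but boundedly many members of a fan are middle points of $\eta$-triples. Every $\eta$-triple has an entry point.*

**Proof** Members farther than $\delta$ from every obstacle are at least $\delta$ apart, so there are boundedly many. For each $Q$, the arcs $J$ have total length at most $6\pi$, and the sets $\Gamma$ have total length at most three perimeters. With (F3), this gives the first claim. For the second, $s\notin T(J^\circ)$, so take the last point outside $T(J^\circ)$ on the chain to $x$. ∎

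The next lemma describes how an entry point can miss both neighbors.

**Lemma 3** *Let $z,u$ be as in Definition 2, with $\eta\le\delta$.*

1. *$Q$ hides at most one of $x^-,x^+$ from $z$, and $z$ is at distance at least $2\delta$ from $\Delta$.*
2. *If one obstacle $P$ hides both, then $\langle u,e_\theta\rangle\ge h_P(\theta)>\langle x^\pm,e_\theta\rangle$ for some $\theta\in J$.*
3. *An obstacle $P^\pm$ that hides $x^\pm$ has a support line $L^\pm$ through $z$ that meets $\Delta$. If $P^\pm\ne Q$, then $x^\pm$ lies strictly on the obstacle's side of this line, and $u$ does not.*

**Proof** (1) The arc $I(z)$ meets $J^\circ$ without being contained in it, so it meets $I(x^-)$ or $I(x^+)$. That neighbor must be hidden by another obstacle, which gives the distance bound.

(2) Take $\theta\in I_P(z)\cap I_P(u)$. By (F1), $\theta\notin I_P(x^\pm)$, which gives the inequalities. By (F2), $u-x^-$ and $x^+-u$ point along $e_{\theta_1+\pi/2}$ and $e_{\theta_2+\pi/2}$, with $\theta_1<\theta_2$ in $J$. The inequalities imply $\sin(\theta-\theta_1)>0>\sin(\theta-\theta_2)$. Thus $\theta\in(\theta_1,\theta_2)$.

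(3) If $P^\pm=Q$, then $I(z)$ has an endpoint in $J$, and we take the corresponding support line. Otherwise, slide a point $y$ from $u$ toward $x^\pm$, stopping at the last position not hidden from $z$ by $P^\pm$. Take the line $zy$. ∎

**Theorem 4** *In every environment of Section 3, $\kappa(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$. If $\mu$ has a bounded density, then*
$$\mathbf EA_n=O\!\left(\frac{\log n}{n}\right),\qquad \mathbf EK_n=O(\log^2n).$$

**Proof** Fix a small $\eta$, an $\eta$-triple and an entry point. For a line $L$, let $w(L)$ be the width of $\Delta$ perpendicular to $L$. We will find a common tangent $\Lambda$ of two obstacles with
$$\operatorname{dist}(\Lambda,\Delta)\le Cw(\Lambda). \tag{3}$$

First, some support line $L$ of an obstacle meets $\Delta$ and lies within $Cw(L)$ of a parallel support line of a different obstacle. If one obstacle $P$ hides both neighbors, take the support lines of $P$ and $Q$ with the normal from Lemma 3(2); both meet $\Delta$. Otherwise $P^-\ne P^+$, and we take $L=L^-$. By Lemma 3(1), its angle with $L^+$ is at most $Cw(L)$. So the parallel support line of $P^+$ is within $Cw(L)$ of $L$.

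Choose coordinates in which a vertical strip of width $4\delta$ separates these two obstacles. For small $\eta$, the slope of $L$ is bounded. Vary the common slope of the two support lines, keeping each on the same side of its obstacle. The difference of their intercepts changes monotonically at rate at least $4\delta$, since that rate is the horizontal distance between the contact points. It therefore vanishes at exactly one slope, which is within $Cw(L)$ of the slope of $L$.

The resulting line $\Lambda$ is one of the four common tangents of the pair. It satisfies $\operatorname{dist}(\Lambda,\Delta)\le Cw(L)$ and $w(\Lambda)\ge(1-C\eta)w(L)$. This proves (3).

Now consider a fan counted by $\kappa(\varepsilon)$. Fix $Q$ and $\Lambda$, and let $f$ be the signed distance to $\Lambda$. Discard the at most six triples whose $J$ contains a normal of $\Lambda$. For the others, (F3) gives an interval $F=f(\Delta)=f(\Gamma)$. Almost every real number is the value of $f$ at no more than two boundary points, neither a corner. It thus lies in at most six of these intervals.

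Also $|F|\ge c\varepsilon$. To see this, shrink $Q$ toward $x$ by a factor $c\varepsilon$. The copy lies outside $Q$, and its points have arcs inside $I(x)$, so it lies in $\Delta$. Together with (3), this gives
$$\int_F\frac{dt}{|t|+\varepsilon}\ge c.$$
The integral over the whole range of $f$ is $O(\log(1/\varepsilon))$. Summing over $Q$ and $\Lambda$, and using Lemma 2, bounds $\kappa(\varepsilon)$.

Finally, the points within $1/n$ of an obstacle have measure $O(1/n)$. Apply Lemma 1 to the remaining points, and then use (1). ∎

### 4.2 Smooth Obstacles

**Definition 3** *An environment is* smooth *if its obstacles have $C^2$ boundaries of positive curvature and no line is tangent to three of them. In a smooth environment:*

1. *A* bitangent *is a free segment tangent to two obstacles at its ends. It is* outer *if both lie on the same side of its line.*
2. *A* ledge *is an outer bitangent with a point of some obstacle strictly on the other side of its line.*
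3. *A* pinhole *is a free segment that ends on one obstacle and is tangent to two others, lying on opposite sides of its line.*

We place a bitangent $rp$, with $r\in P$ and $p\in Q$, on the horizontal axis, with $r$ left of $p$ and $Q$ below the axis. If this requires a reflection, we exchange the names $x^\pm$. The tangent to $Q$ with normal $\theta$ then has slope $\tan\theta$. *Depth* means distance below the axis. Terms $o(1)$ are uniform as $\eta\to0$.

Without pinholes, an entry point must sit just past the end of an outer bitangent.

**Lemma 5** *Suppose a smooth environment has no pinhole, and $\eta$ is small. For all but boundedly many $\eta$-triples of a fan, there is an outer bitangent $rp$ with the following properties.*

1. *$J=[\alpha,\beta]$, where $0<\alpha\le C\beta^2$ and $\beta=o(1)$.*
2. *Let $\alpha'$ be the last direction of $I(x^-)$, and let $H$ be the tangent to $Q$ with that normal. Every entry point lies in the set $B$ of free points that are strictly right of $r$, strictly below $H$, higher than $x^+$, and hidden from $x^+$ by $P$.*

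**Proof** Take any sequence of $\eta$-triples and entry points with $\eta\to0$. Pass to a subsequence on which $Q,P^-,P^+$ are fixed, $\Delta$ shrinks to a point $p\in\partial Q$, and $z\to z^*$. The segment $z^*p$ is free. By Lemma 3, it is nondegenerate and tangent to each $P^\pm$ other than $Q$.

Suppose it is not tangent to $Q$. Then eventually $I(z)\supseteq J$, so neither $P^\pm$ is $Q$. By (F2), the directions of $u-x^-$ and $x^+-u$ tend to the same tangent vector $t$ at $p$. Let $\nu^\pm$ be the limiting outer normals of $P^\pm$ along $L^\pm$. Lemma 3(3) gives $\langle t,\nu^-\rangle\ge0\ge\langle t,\nu^+\rangle$. Both normals are perpendicular to $z^*p$, and neither is perpendicular to $t$. They are therefore opposite, so $z^*p$ is a pinhole, a contradiction.

Thus $z^*p$ contains a bitangent $rp$ and touches only its two obstacles $P,Q$. For small $\eta$, every triple with an entry point is within $o(1)$ of such a limit. Distinct bitangents have distinct ends, so the triple determines the bitangent.

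Segments from $z$ to $\Delta$ can now meet only $Q$ and $P$, the latter only within $o(1)$ of $r$. Moreover $I(z)=[\tau,\tau']$, with $\tau=o(1)$ and $\tau'\ge c$. This arc meets $I(u)$, so it contains $I(x^+)$. Hence $P$ hides $x^+$.

Discard the boundedly many triples with $0\in J$. For the others, $\Delta$ is strictly below the axis.

*Suppose $J$ consists of negative angles.* Each of $zu$ and $zx^+$ lies on or above a tangent to $Q$ of negative slope. Both segments are thus strictly above the axis to the left of $p$. Since $zx^+$ enters $P$, this obstacle lies above the axis. The free segment $zu$ cannot pass just above $r$, so $z$ is strictly right of $r$. There the lower boundary of $P$ rises, while $zx^+$ starts on or below that boundary and descends. So $P$ does not hide $x^+$, a contradiction.

*Hence $J$ consists of positive angles.* Since $u$ is right of $r$ and lower, $\langle u,e_\theta\rangle<\langle r,e_\theta\rangle\le h_P(\theta)$ on $J$. By Lemma 3(2), $P$ does not hide both neighbors. So $Q$ hides $x^-$, which means $\tau>\alpha'$. Thus $z$ is strictly below $H$ and has depth at least $c\alpha$.

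Both segments now lie below the axis. So $P$ does too, and the bitangent is outer. Since $zu$ cannot pass just below $r$, the point $z$ is strictly right of $r$. The upper boundary of $P$ descends there, so $zx^+$ can enter $P$ only by descending. Thus $z\in B$. Finally, $x^+$ has depth at most $C\beta^2$ and is lower than $z$, so $\alpha\le C\beta^2$. ∎

Put $\Phi(n)=\log n$ if the environment has a pinhole, $\Phi(n)=\log\log n$ if it has a ledge but no pinhole, and $\Phi(n)=1$ otherwise.

**Theorem 6** *In a smooth environment with a bounded goal density,*
$$\mathbf EA_n=O(\Phi(n)/n),\qquad \mathbf EK_n=O(\Phi(n)\log n).$$
*If there is neither a pinhole nor a ledge, these bounds hold uniformly over all goal distributions.*

**Proof** Theorem 4 covers pinholes, so assume there are none. By Lemma 1 and (1), it suffices to prove that $\kappa(\varepsilon)=O(\log\log(1/\varepsilon))$, and that $\kappa(0)<\infty$ if there is no ledge.

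For the first claim, consider the triples that Lemma 5 assigns to one end of one bitangent. At least a third of them have pairwise disjoint arcs $[\alpha_i,\beta_i]$. In decreasing order, these satisfy $C\beta_{i+1}\le(C\beta_i)^2$, and $C\beta_1\le1/2$ for small $\eta$. On the other hand, $\beta_i\ge|I(x)|\ge c\varepsilon$. There are therefore $O(\log\log(1/\varepsilon))$ of them, and Lemma 2 finishes the count.

For the second claim, we show that without ledges no triple satisfies the conclusions of Lemma 5. In the absence of ledges, all obstacles other than $P,Q$ lie strictly below the axis. Note also that $B$ lies within $o(1)$ of $r$. We claim:

> If $y$ sees a point $z\in B$ and sees neither $x^-$ nor $x^+$, then $y\in B\cup T(J^\circ)$.

By (F1), some tangent $M$ to $P$ has $y$ and $z$ on or above it, and $x^+$ strictly below it. Since $z$ is near $r$, right of $r$ and below the axis, $M$ has negative slope of size $o(1)$. Let $W$ be the wedge of points on or above $M$ and strictly below $H$. It contains $z$, opens to the right, and lies strictly right of $r$.

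The point $x^-$ lies on $H$ to the right of $z$, so it is above $M$. Hence the segment $yx^-$ is on or above $M$, where only $Q$ can obstruct it. So $Q$ hides $x^-$ from $y$. In particular $\alpha'\notin I(y)$, which gives $y\in W$.

Let $q$ be the point where $H$ touches $Q$. The vertical section of $W$ below $q$ has length $o(1)$ and lies in the interior of $Q$. The free segment $zy\subset W$ cannot cross it. So $y$ is left of $q$ and within $o(1)$ of $rp$. Only $P$ or $Q$ can then hide $x^+$ from $y$.

If $P$ does, then $yx^+$ descends, as in Lemma 5, and $y\in B$.

If $Q$ does, then $I(y)$ misses both $I(x^-)$ and $I(x^+)$. It contains a direction of size $o(1)$, since $y$ is near $rp$. If that direction preceded $I(x^-)$, (F2) would put $q$ left of $y$. If it followed $I(x^+)$, (F2) would put $y$ left of and lower than $x^+$, hence below $M$. Both are impossible. So $I(y)\subseteq J^\circ$, proving the claim.

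Follow the fan's chain backward from $x$. By the claim and Lemma 5(2), it stays in $B\cup T(J^\circ)$. Since $s\notin T(J^\circ)$, we get $s\in B$. The arc $I(s)$ begins after $\alpha'$, because $s$ is near $r$ and below $H$. It begins no later than $\beta$, because otherwise (F2) would put $s$ lower than $x^+$. So $J$ contains an endpoint of $I(s)$, contrary to Definition 2. ∎

All three rates are attained.

**Theorem 7** *In every smooth environment there are a start, a uniform distribution on a subset of $S$ of positive area, and a teacher such that*
$$\mathbf EA_n=\Omega(\Phi(n)/n),\qquad \mathbf EK_n=\Omega(\Phi(n)\log n).$$
*The teacher's chain depends only on the goal and has at most four links. The bounds remain valid if chains are pruned. If there is a pinhole or a ledge, then for each $n\ge1$ some goal distribution gives $\mathbf EA_n\ge1/2$.*

**Proof** We choose an obstacle $Q$, a small arc $(0,\theta_0)$ of its normals, and a start $s$ that sees no point of $T_0=T((0,\theta_0))$. A *beam* is a free point $z_j$ together with an arc $E_j=[a_j,b_j]$ such that:

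- $z_j$ sees $s$, and sees a point $y_j\in\partial Q$ whose normal lies in $E_j$;
- every point of $T_0$ seen by $z_j$ has an arc meeting $E_j$.

We construct beams with $2b_1<\theta_0$ and $2b_{j+1}<a_j$, of which $\Omega(\Phi(n))$ have $b_j\ge n^{-1/3}$.

*Neither feature.* One beam suffices. Let $s=z_1=y_1$ be the boundary point with normal $0$, and let $E_1=[0,\theta_0/3]$.

*A pinhole.* Place it on the horizontal axis. Let $P$ touch from above at $(0,0)$, let $P'$ touch from below at $(l,0)$, and let the pinhole end at $p=(l',0)\in Q$, where $0<l<l'$. It meets $\partial Q$ transversally. Measure normals from $p$ in the sense in which the boundary rises.

For a small fixed $g>0$, put $z(t)=(-g,-t)$ and $s=z(0)$. For small $t\ge0$, these points see each other. A free segment from $z(t)$ to a point near $p$ passes under $P$ and over $P'$, so its slope lies in $[t/(g+l),\,t/g]$. Its far end therefore has height in $[ct,Ct]$. Conversely, for small $t$, the ray of slope $t/(g+l/2)$ passes both obstacles and reaches $Q$.

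Along $\partial Q$ near $p$, height is comparable to normal angle. By (F3), $s$ sees no point of $T_0$, and $z(t)$ is a beam with an arc $[ct,Ct]$. Take $t_j=\rho^j$ for a small $\rho$.

*A ledge $rp$.* We first find $s$. Some ray from $p$ into the open upper half-plane enters an obstacle. By rotating it, we find such a ray whose first contact with an obstacle is a tangency. Choose $s_0$ slightly beyond that contact, avoiding the finitely many lines through $r$ that are tangent to an obstacle.

If $r$ sees $s_0$, move $s_0$ slightly into the shadow cast from $p$. If $r$ does not see $s_0$, move it slightly the other way and exchange the roles of $r$ and $p$. In both cases we obtain a start that sees all of $\partial P$ near $r$, and sees nothing near $p$.

For small $\varphi>0$, let $z(\varphi)\in\partial P$ have normal $-\varphi$. Its depth is of order $\varphi^2$, so its arc on $Q$ begins at an angle $\tau$ of order $\varphi^2$. It sees the point of $\partial Q$ with normal $\tau$, along a rising segment close to the ledge.

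It sees nothing below its own tangent to $P$, and that line has depth at most $C\varphi$ near $p$. A point of $T_0$ with arc $[\alpha,\beta]$ has depth at least $c\alpha^2$. So such a point can be seen only if $\beta\ge\tau$ and $\alpha\le C\sqrt\varphi$. Thus $z(\varphi)$ is a beam with arc $[\varphi^3,\varphi^{1/3}]$. Take $\varphi_j=\rho^{10^j}$ for a small $\rho$.

*Distribution and teacher.* Divide each zone $(b_j,2b_j)$, in increasing order, into open arcs $G_{jk}$ of length $2^{-k}b_j$, for $k\ge1$. Let $\mu$ be uniform on the union of the cells $T(G_{jk})$. Since curvature is bounded above and below, a cell has measure $\mu_{jk}=\Theta((2^{-k}b_j)^3)$.

For a goal $w$ in zone $j$, the teacher returns the chain
$$s,\ z_j,\ y_j,\ v,\ w.$$
Here $v$ is the point whose arc runs from the normal at $y_j$ to the beginning of $I(w)$; it is the crossing of the two corresponding tangents.

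None of the points $s,z_j,y_j$ sees any cell. By (F1), $v$ and $w$ see no other zone and no later cell of their own zone. A cell therefore remains unseen until a goal falls in it or in a later cell of its zone. Hence
$$\mathbf EA_n\ge\sum_{j,k}\mu_{jk}\Bigl(1-\sum_{i\ge k}\mu_{ji}\Bigr)^n.$$
Whenever $b_j\ge n^{-1/3}$, some $k$ makes both $\mu_{jk}$ and the inner sum of order $1/n$. That term is at least $c/n$ for large $n$. This proves the bound on $\mathbf EA_n$, and (1) gives the bound on $\mathbf EK_n$. The argument applies equally if only a subchain is stored.

With a pinhole or a ledge there are infinitely many zones. Choose one goal in each of $2n$ zones, with equal probabilities. Then $\mathbf EA_n\ge(1-1/(2n))^n\ge1/2$. ∎

## 5 Applications

### 5.1 Planar Environments

A smooth environment with one or two obstacles has neither a pinhole nor a ledge. The logarithmic law of Chen's randomized model is therefore the true worst case there. Three small equal disks at the corners of a large equilateral triangle have ledges but no pinhole, and give $\log n\log\log n$. Moving one disk onto the extension of an inner common tangent of the other two, in general position, gives $\log^2n$.

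With a single convex obstacle of any shape, a fan has at most two members. Indeed, the arcs along a chain have connected union, so the arc of each member must be cyclically adjacent to $I(s)$. Lemma 1 then gives $\mathbf EA_n\le4/(\sigma n)$ for every distribution. For one convex obstacle in a convex room, this removes the number of corners from the failure bound of [5, Theorem 10].

### 5.2 Planning Cost

Around curved obstacles the memory can grow forever. The expected cost of consulting it can nevertheless stay bounded.

**Theorem 8** *In an environment of Section 3 with a bounded goal density, suppose that each chain adds at most $\lambda$ markers and that markers are tried oldest first. Then the expected number of fast calls per problem is $O(\lambda)$, uniformly in $n$.*

**Proof** Given the first $j$ problems, a chain is learned in problem $j+1$ with probability $\sigma A_j$. A fixed later goal is tested against that chain only if all older markers fail, which happens independently with probability $A_j$. The expected number of calls is thus at most $1+\lambda\sigma\sum_j\mathbf EA_j^2$.

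For $N\le j<2N$, use Lemma 1 with $X$ the set of points at distance at least $1/N$ from the obstacles. Then $A_j\le\bar A_j+C/N$, and (2) gives
$$\sum_{N\le j<2N}\mathbf E\bar A_j^2\le\frac{2\kappa(1/N)}{\sigma}\,\mathbf E\bar A_N=O\!\left(\frac{\log^2N}{N}\right).$$
The sum over $N=2,4,8,\dots$ converges. ∎

If fast is cheaper than slow by a sufficiently large multiple of $\lambda$, Adapt therefore eventually improves on slow in Chen's sense.

### 5.3 Higher Dimensions

The polylogarithmic bounds do not extend beyond the plane.

**Theorem 9** *Let $d\ge3$, and let the only obstacle be the unit ball in the room $[-2,2]^d$. The supremum of $\mathbf EK_n$ over starts, teachers and densities at most $1$ is $\Theta(n^{(d-1)/(d+1)})$. The density and teacher in the lower bound may depend on $n$.*

**Proof** Lemma 1 and (F1) remain valid, with spherical caps in place of arcs. Fan members at distance at least $\varepsilon$ from the ball have disjoint caps of radius at least $c\sqrt\varepsilon$. Hence $\mathbf EA_n\le C\varepsilon+C\varepsilon^{-(d-1)/2}/n$. Take $\varepsilon=n^{-2/(d+1)}$ and use (1).

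For the lower bound, start at the north pole. In the southern hemisphere choose $N=\Theta(\rho^{-(d-1)})$ disjoint closed caps $D_i$ of radius $\rho$. Each $T(D_i)$ has volume $\Theta(\rho^{d+1})$, and we choose $\rho$ to make this $1/n$. Give these sets density $1$, and spread the remaining mass over the slab seen from the start.

Since $d\ge3$, each cap can be reached from the pole by a curve on the sphere that avoids all the others. The teacher follows that curve with markers whose caps overlap consecutively and are small enough to avoid the other $D_i$. The first goal in each $T(D_i)$ then causes a slow call. So $\mathbf EK_n\ge N(1-(1-1/n)^n)\ge N/2$. ∎

For $d=2$, the same distribution forces order $n^{1/3}$ calls on a learner that stores failed goals but omits the connecting markers. With those markers, Section 5.1 gives $O(\log n)$, however the teacher chooses them.

## 6 Conclusion

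Among disjoint convex obstacles in the plane, and for bounded goal densities, keeping the markers connected limits Adapt to $O(\log^2n)$ expected slow calls. In smooth environments, pinholes and ledges determine which of three worst-case rates applies.

Our lower bounds choose the start, the teacher and the goal region adversarially. We have not determined the exact rates for goals uniform on the whole free space, or for particular teachers such as shortest-path planners. Nonconvex curved obstacles, including those of Chen's two-link arm, also remain open.

## References

[1] Aiger, D., Har-Peled, S., "The VC-Dimension of Visibility in Simple Polygons Is Six," arXiv:2611.31760, 2026.

[2] Alon, N., Cesa-Bianchi, N., Gentile, C., Mansour, Y., "From Bandits to Experts: A Tale of Domination and Independence," *Proc. NIPS*, 2013.

[3] Bárány, I., Larman, D.G., "Convex Bodies, Economic Cap Coverings, Random Polytopes," *Mathematika* 35, 1988.

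[4] Berenson, D., Abbeel, P., Goldberg, K., "A Robot Path Planning Framework that Learns from Experience," *Proc. ICRA*, 2012.

[5] Chen, P.C., "Adaptive Path Planning: Algorithm and Analysis," *Proc. ICRA*, 1995.

[6] Coleman, D., Şucan, I.A., Moll, M., Okada, K., Correll, N., "Experience-Based Planning with Sparse Roadmap Spanners," *Proc. ICRA*, 2015.

[7] Hanneke, S., "Refined Error Bounds for Several Learning Algorithms," *J. Machine Learning Research* 17(135), 2016.

[8] Kavraki, L.E., Latombe, J.-C., Motwani, R., Raghavan, P., "Randomized Query Processing in Robot Path Planning," *J. Computer and System Sciences* 57, 1998.

[9] Lekkerkerker, C.G., Boland, J.C., "Representation of a Finite Graph by a Set of Intervals on the Real Line," *Fundamenta Mathematicae* 51, 1962.

[10] Motzkin, T.S., Straus, E.G., "Maxima for Graphs and a New Proof of a Theorem of Turán," *Canadian J. Mathematics* 17, 1965.

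[11] Phillips, M., Cohen, B., Chitta, S., Likhachev, M., "E-Graphs: Bootstrapping Planning with Experience Graphs," *Proc. Robotics: Science and Systems*, 2012.

[12] Pocchiola, M., Vegter, G., "The Visibility Complex," *Int. J. Computational Geometry and Applications* 6, 1996.

[13] Siméon, T., Laumond, J.-P., Nissoux, C., "Visibility-Based Probabilistic Roadmaps for Motion Planning," *Advanced Robotics* 14, 2000.

[14] Valtr, P., "Guarding Galleries Where No Point Sees a Small Area," *Israel J. Mathematics* 104, 1998.
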